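# Bounding Proofs in Standpoint Logic and S5 via Feasible Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Propositional standpoint logic and its core, the modal logic S5, are coNP-complete, so one might expect their proofs to behave like classical ones. In this paper, we show that they obey a constraint which classical proofs are believed to escape. We give a polynomial-time algorithm that turns a Hilbert-style (Frege) proof in S5 of $\Box\alpha_1\lor\dots\lor\Box\alpha_k$, with propositional $\alpha_i$, into a classical Frege proof of one $\alpha_i$. This yields a modal form of feasible interpolation for S5 Frege proofs, and for standpoint nested sequent proofs with unrestricted cut. Consequently, neither system is polynomially bounded unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Moreover, neither simulates extended Frege for S5 unless Blum integers can be factored by polynomial-size circuits. An unconditional superpolynomial lower bound for S5 would imply one for classical Frege or for Boolean formula size. When the universal standpoint is instead added to a finitely axiomatized logic between K and S4, our algorithm gives an unconditional exponential gap between Frege and extended Frege.

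## 1 Introduction

**Standpoint Logic.** Standpoint logic (Gómez Álvarez and Rudolph 2021) allows conflicting views of a domain to coexist in one knowledge base. A standpoint $s$ denotes a set of *precisifications*, and $\Box_s\varphi$ says that $\varphi$ holds in all of them. With only the universal standpoint $*$, the logic is S5.

Lyon and Gómez Álvarez (2022) introduced nested sequent calculi for this logic. They proposed proofs as certificates that explain an inference and identify the standpoints responsible for it. Their calculi are cut-free, and proofs may be exponentially large. This raises two questions. How short can certificates become if arbitrary lemmas are allowed? Can the explanation still be recovered from them?

**Example 1.** Let $A$ and $B$ be propositional specifications with no variable in common, and suppose that we have a short proof of $\neg A\lor\neg B$. One of the two is then unsatisfiable, so $\Box_s\neg A\lor\Box_s\neg B$ is valid. A translation into classical logic proves this easily: it puts two precisifications side by side and applies the given proof. A modal formula, however, inspects one precisification at a time. We will show that any Frege or nested sequent proof of the modal disjunction reveals a disjunct that is valid, together with a classical proof of the corresponding formula.

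**Proof Complexity of Modal Logics.** A logic has the *feasible disjunction property* if a provable disjunct can be found efficiently from a proof of a disjunction. This was established for intuitionistic logic by Buss and Mints (1999), connected with lower bounds by Buss and Pudlák (2001), and extended to modal logics such as S4 by Ferrari, Fiorentini, and Fiorino (2005). Hrubeš (2007; 2009) used a monotone variant to prove exponential lower bounds for K and S4. Jeřábek (2009) extended these to transitive logics of unbounded branching, and later obtained conditional bounds for certain logics of bounded branching (Jeřábek 2023). Akbar Tabatabai (2025) surveys the area.

These methods stop short of S5. They bound the number of lines of a proof, which is essentially its size in *extended* Frege. For S5, as for all transitive logics of bounded width and depth, extended Frege is equivalent under a translation to classical extended Frege (Jeřábek 2009). The latter has no feasible interpolation under cryptographic assumptions (Krajíček and Pudlák 1998; Bonet, Pitassi, and Raz 2000).

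Our first contribution is to show that the situation changes when proofs are measured by their size. We eliminate the universal modality from Frege derivations in polynomial time, over any finitely axiomatized normal base logic (Thm. 1). The algorithm treats $\Box\psi$ as false until $\psi$ has been derived, and restarts whenever it derives something new. Its key property is that only quadratically many restarts occur, however deeply the modalities are nested.

Our second contribution is feasible interpolation for S5 and for standpoint nested sequents with cut (Thm. 2). It extends to every finitely axiomatized logic whose transitive frames have arbitrarily large clusters (Thm. 3). Superpolynomial lower bounds then follow from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (Cor. 2). To our knowledge, no such implication was known for S5, and none is known for classical Frege. We also show that some hypothesis is needed, short of solving a major open problem (Thm. 4).

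Our third contribution concerns definitions. Naming modal formulae gives a superpolynomial speed-up in S5, KD45 and K45, assuming that classical extended Frege lacks feasible interpolation (Thm. 5). Over a base logic between K and S4, the speed-up is exponential and unconditional (Thm. 6).

**Organization of Paper.** Sect. 2 recalls standpoint logic and encodes it with one modality. Sect. 3 presents the proof systems and translates nested proofs into Frege proofs. Sect. 4 gives the extraction algorithm, and Sect. 5 derives the lower bounds and separations. Sect. 6 concludes.

## 2 Standpoint Logic

**Definition 1 (Syntax and Semantics).** Fix an infinite set $\mathcal P$ of variables and a set $\mathcal S$ of standpoints containing $*$ and at least one other symbol. *Standpoint formulae* are given by
$$\varphi::=p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\Box_s\varphi\mid\Diamond_s\varphi .$$
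We write $\overline\varphi$ for the negation normal form of $\neg\varphi$, and $\mathcal I_s p$ for $\Diamond_sp\land\Diamond_s\neg p$ ("$p$ is indeterminate for $s$").

A *model* consists of a set $\Pi$ of precisifications, a truth assignment for each of them, and a non-empty set $\sigma(s)\subseteq\Pi$ for each $s$, with $\sigma(*)=\Pi$. The modalities $\Box_s$ and $\Diamond_s$ quantify over $\sigma(s)$. A *sharpening statement* $s\preceq t$ means $\sigma(s)\subseteq\sigma(t)$. For a finite set $\Gamma$ of these, $\preceq^*_\Gamma$ is the least preorder that contains $\Gamma$ and has $*$ as a greatest element.

**Definition 2 (Modal Encoding).** *Modal formulae* are built from variables using $\top,\bot,\neg,\land,\lor,\to$, the *universal modality* $\Box$, and a finite, possibly empty, set of *base modalities* $[a]$. The symbols $\leftrightarrow$ and $\Diamond:=\neg\Box\neg$ are abbreviations. A formula is *plain* if it does not contain $\Box$.

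We regard standpoint formulae as modal formulae by reading $*$ as $\top$, reading every other standpoint as a fresh variable, and setting
$$\Box_s\varphi:=\Box(s\to\varphi),\qquad\Diamond_s\varphi:=\neg\Box(s\to\neg\varphi).$$
The set $\mathrm{Ax}(\Gamma)$ consists of $s\to t$ for each $s\preceq t$ in $\Gamma$, and $\neg\Box(s\to\bot)$ for each standpoint $s$.

## 3 Frege and Nested Sequent Systems

**Definition 3 (Frege Systems).** A *base logic* $L$ is given by finitely many plain axiom schemes. These include a complete set of classical schemes and the distribution scheme for each $[a]$. The system $\mathsf F(L)$ operates on plain formulae, using these schemes, modus ponens, and necessitation for each $[a]$.

The system $\mathsf F(L^\Box)$ operates on all modal formulae. It additionally has necessitation for $\Box$ and the schemes

- (K) $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$,
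- (T) $\Box\varphi\to\varphi$,
- (4) $\Box\varphi\to\Box\Box\varphi$,
- (5) $\neg\Box\varphi\to\Box\neg\Box\varphi$,
- (I) $\Box\varphi\to[a]\varphi$, for each base modality.

A *derivation* is a sequence of formulae, each of which is a premise, an axiom, or follows by a rule from earlier ones. Necessitation may be applied to consequences of premises. A *proof* has no premises. *Size* is the total number of symbols.

If $L$ is classical logic, then $\mathsf F(L)$ is classical Frege and $\mathsf F(L^\Box)$ is the usual Hilbert system $\mathsf F(\mathrm{S5})$. The system $\mathsf F(M)$ for any other finitely axiomatized normal logic $M$ is defined in the same way. Its *extended* version $\mathsf{EF}(M)$ also allows *extension axioms* $e\leftrightarrow\psi$, where the variable $e$ does not occur in $\psi$, in earlier lines, or in the conclusion. A system is *polynomially bounded* if every valid formula has a proof of size polynomial in its own size.

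We call a derivation *short* if it has polynomial size, and use three standard facts without comment.

- Instances of a fixed theorem have linear-size proofs. In particular, the choice of axioms for a logic is immaterial.
- Regrouping conjunctions or disjunctions, passing to negation normal form, and replacing provably equivalent subformulae all have short derivations.
- From $\varphi_1\land\dots\land\varphi_k\to\psi$ there is a short derivation of $\Box\varphi_1\land\dots\land\Box\varphi_k\to\Box\psi$.

**Lemma 1 (Rigidity).** *Let $\rho$ be a Boolean combination of formulae $\Box\psi$ and of variables with extension axioms $e\leftrightarrow\Box\psi$. Then $\rho\to\Box\rho$ and $\neg\rho\to\Box\neg\rho$ have short derivations that use neither* (T) *nor* (I).

*Proof.* We derive both formulae for each Boolean subformula in turn. For $\Box\psi$ they are (4) and (5). For $e$ they follow from these by replacing equivalents. For a connective, the truth values of its arguments can be moved under $\Box$ by the induction hypothesis, and there they determine the value of the compound. This step uses a fixed derivation scheme. ∎

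**Definition 4 (Nested Sequents with Cut).** A *nested sequent* has the form $\Gamma\vdash\Delta$, where $\Delta=\Sigma_0,(s_1)[\Sigma_1],\dots,(s_n)[\Sigma_n]$ and the *components* $\Sigma_i$ are multisets of standpoint formulae. We put
$$\iota(\Delta):=\bigvee\Sigma_0\lor\Box_{s_1}\bigvee\Sigma_1\lor\dots\lor\Box_{s_n}\bigvee\Sigma_n .$$
The system $\mathsf{NS}^{cut}$ consists of the rules of Lyon and Gómez Álvarez (2022) together with cut. Read from conclusion to premises, the rules are:

- $(id)$: there are no premises, and some component contains $p$ and $\neg p$.
- $(\lor)$, $(\land)$: the usual classical rules, applied within one component.
- $(\Box_s)$: if a component contains $\Box_s\varphi$, add $(s)[\varphi]$.
- $(n_s)$: add $(s)[\emptyset]$.
- $(\Diamond_s)$: if a component contains $\Diamond_s\varphi$, add $\varphi$ to some $\Sigma_i$ with $i\ge1$ and $s_i\preceq^*_\Gamma s$. If $s=*$, it may also be added to $\Sigma_0$.
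- $(cut)$: for any $\varphi$ and any component, add $\varphi$ to it in one premise and $\overline\varphi$ in the other.

Proofs may be dag-like.

**Lemma 2.** *An $\mathsf{NS}^{cut}$ proof of $\Gamma\vdash\Delta$ can be converted in polynomial time into an $\mathsf F(\mathrm{S5})$ derivation of $\iota(\Delta)$ from $\mathrm{Ax}(\Gamma)$.*

*Proof.* We simulate each inference, writing $\Delta$ for its conclusion.

For $(id)$, $(\lor)$, $(\land)$ and $(cut)$, the disjunction of the affected component follows propositionally from the corresponding disjunctions in the premises. For $(cut)$ this uses $\neg(\varphi\land\overline\varphi)$, which has a short proof by induction on $\varphi$. If the component is not $\Sigma_0$, we move the implication under $\Box_{s_i}$.

For the other rules, note that if a component contains a formula $\rho$ of the form $\Box_s\varphi$ or $\Diamond_s\varphi$, then $\rho\to\iota(\Delta)$ has a short proof. This is immediate for $\Sigma_0$, and follows from $\rho\to\Box\rho$ for the other components.

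The premise of $(\Box_s)$ is interpreted as $\iota(\Delta)\lor\Box_s\varphi$, so this case is settled. The premise of $(n_s)$ is $\iota(\Delta)\lor\Box_s\bot$, and $\neg\Box_s\bot$ belongs to $\mathrm{Ax}(\Gamma)$. For $(\Diamond_s)$, it remains to treat the case $\neg\Diamond_s\varphi$, that is, $\Box(s\to\neg\varphi)$. Since $\mathrm{Ax}(\Gamma)$ yields $s_i\to s$, we may delete $\varphi$ from $\Box_{s_i}(\bigvee\Sigma_i\lor\varphi)$. If $s=*$ and $\varphi$ was added to $\Sigma_0$, we delete it using (T). ∎

**Remark 1.** We do not use the *coloring* algorithm of Lyon and Gómez Álvarez, whose correctness claim (their Thm. 3(1)) fails as stated. Both colorings of the invalid formula $\Diamond_s(p\land\neg p)\lor\Box_sp\lor\Box_s\neg p$ are accepted, because a coloring selects the same conjunct in every component. Their calculus is unaffected. Its completeness follows by expanding both premises of $(\land)$ and applying their counter-model construction to a saturated leaf.

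## 4 Extracting Plain Derivations

Fix a base logic $L$ and finite sets $\Theta,\Lambda$ of plain formulae. Let $D=\varphi_1,\dots,\varphi_m$ be an $\mathsf F(L^\Box)$ derivation of a plain formula $\varphi_m$ from
$$\Theta\cup\{\neg\Box\alpha\mid\alpha\in\Lambda\},$$
with a fixed justification for each line. We aim to derive a member of $\Lambda\cup\{\varphi_m\}$ from $\Theta$ in $\mathsf F(L)$.

We read $\Box\psi$ as "$\psi$ has already been derived". This recalls autoepistemic logic (Moore 1985), while the repeated correction of provisional values recalls the epsilon-substitution method (Ackermann 1940).

**Definition 5 (Reduct).** For a set $\mathcal K$ of plain formulae, the *reduct* $\psi^{\mathcal K}$ is defined recursively. It fixes variables and constants, commutes with the Boolean connectives and base modalities, and satisfies
$$(\Box\psi)^{\mathcal K}:=\begin{cases}\top&\text{if }\psi^{\mathcal K}\in\mathcal K,\\ \bot&\text{otherwise.}\end{cases}$$
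Membership is syntactic, and no simplification is performed. Thus $\psi^{\mathcal K}$ is plain and no larger than $\psi$.

**Definition 6 (Violation).** Consider a line justified by (K), (4), (5), or necessitation for $\Box$. Its reduct is a Boolean combination of constants, and the line is *violated* if this combination is false. The *target* of the line is $\psi$ for (K), $\Box\varphi$ for (4), $\neg\Box\varphi$ for (5), and the premise for necessitation. In each case, the line contains $\Box\chi$, where $\chi$ is its target.

**Algorithm 1:** $\mathtt{Extract}$

1. Let $\mathcal K:=\emptyset$, and let $E$ be the empty derivation.
2. For $j=1,\dots,m$:
   - (a) If $\varphi_j$ is a premise $\neg\Box\alpha$ with $\alpha\in\mathcal K$, return $E$ with $\alpha$ as its last line.
   - (b) If $\varphi_j$ is violated and has target $\chi$, extend $E$ by a derivation of $\chi^{\mathcal K}$, add $\chi^{\mathcal K}$ to $\mathcal K$, and *restart* step 2.
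   - (c) Otherwise, extend $E$ by a derivation of $\varphi_j^{\mathcal K}$.
3. Return $E$.

**Example 2.** The formula $\Box(\neg\Box p\lor q)$ has reduct $\top$ when $\mathcal K=\{\neg\bot\lor q\}$. If $p$ is added to $\mathcal K$, its scope reduces to $\neg\top\lor q$, and the reduct becomes $\bot$. So values can change in both directions, although $\mathcal K$ only grows.

**Lemma 3 (Correctness).** *Throughout the run, $E$ is an $\mathsf F(L)$ derivation from $\Theta$ containing every member of $\mathcal K$. Steps* (b) *and* (c) *can be carried out with $O(|\varphi_j|)$ new symbols, and the formula added in* (b) *is not already in $\mathcal K$.*

*Proof.* When line $j$ is reached, $E$ contains $\varphi_i^{\mathcal K}$ for all $i<j$, with the current $\mathcal K$. We distinguish cases according to the justification of $\varphi_j$.

*Premises.* A member of $\Theta$ is its own reduct. A premise $\neg\Box\alpha$ has reduct $\neg\bot$ unless (a) applies.

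*Axioms and rules of $L$.* The schemes of $L$ are plain, so the reduct of an instance is an instance of the same scheme. Reducts also commute with modus ponens and with necessitation for $[a]$.

*(T) and (I).* If $\varphi^{\mathcal K}\notin\mathcal K$, the reduct has antecedent $\bot$. Otherwise $\varphi^{\mathcal K}$ occurs in $E$, and we derive $\top\to\varphi^{\mathcal K}$ or $\top\to[a]\varphi^{\mathcal K}$ from it.

*The remaining lines.* If the line is not violated, its reduct is a true formula of constant size. If it is violated, then $(\Box\chi)^{\mathcal K}=\bot$ for its target $\chi$, so $\chi^{\mathcal K}\notin\mathcal K$. We derive $\chi^{\mathcal K}$ as follows.

- For (K), both $\varphi^{\mathcal K}\to\psi^{\mathcal K}$ and $\varphi^{\mathcal K}$ belong to $\mathcal K$, and we apply modus ponens.
- For (4), $\chi^{\mathcal K}$ is $\top$.
- For (5), $\chi^{\mathcal K}$ is $\neg\bot$.
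- For necessitation, $\chi^{\mathcal K}$ is the reduct of an earlier line. ∎

A box with $k$ maximal boxes in its scope has up to $2^k$ possible reducts of that scope, so it is not evident that the algorithm is efficient. We bound the number of restarts by separating heavy from light children, in the manner of Sleator and Tarjan (1983). It is here that we need the lines to be formulae and not circuits.

**Lemma 4 (Termination).** *If $D$ contains $b$ occurrences of $\Box$, then $\mathtt{Extract}$ restarts at most $2b^2$ times.*

*Proof.* The occurrences of $\Box$ in $D$ form a forest, in which the parent of an occurrence is the nearest occurrence enclosing it. For an occurrence $v$, let $\beta_v$ be its scope and let $n_v$ be the number of nodes in its subtree. The *value* of $v$ is $(\Box\beta_v)^{\mathcal K}$. The formula $\beta_v^{\mathcal K}$ is determined by the values of the children of $v$.

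Consider any finite initial part of the run. Say that $v$ *fires* at a restart if the formula being added to $\mathcal K$ equals $\beta_v^{\mathcal K}$, computed before the addition. At each restart at least one occurrence fires, namely the box in front of the target. Let $f(v)$ be the number of times that $v$ fires, and let $F(v)$ be the sum of $f$ over the subtree of $v$.

We first observe that *the value of $v$ is unchanged by a restart at which no node of its subtree fires*. Indeed, by induction the values of its children are unchanged, and hence so is $\beta_v^{\mathcal K}$. This formula is not the one being added, so its membership in $\mathcal K$ is unchanged.

Next, no formula is added twice. Therefore $f(v)$ is at most the number of distinct formulae that $\beta_v^{\mathcal K}$ takes during the run. In particular, $F(v)\le1$ if $v$ is a leaf.

Otherwise, let $h$ be a child of $v$ with $n_h$ maximal, and let $u$ range over the other children. By the observation, the tuple of values of these other children changes at most $\sum_uF(u)$ times. The child $h$ has just two possible values, however often it changes. Hence
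$$f(v)\le2\Big(1+\sum_uF(u)\Big),\qquad\text{and so}\qquad F(v)\le2+F(h)+3\sum_uF(u).$$

We conclude by induction that $F(v)\le2n_v^2$. Since $n_u\le n_h$ for every $u$,
$$n_v^2=\Big(1+n_h+\sum_un_u\Big)^2\ \ge\ 1+n_h^2+2n_h\sum_un_u+\sum_un_u^2\ \ge\ 1+n_h^2+3\sum_un_u^2 ,$$
and twice the right-hand side bounds $F(v)$ by the induction hypothesis. Summing over the roots of the forest bounds the number of restarts by $2b^2$. ∎

**Theorem 1 (Extraction).** *Let $\Theta,\Lambda$ be finite sets of plain formulae, and let $\varphi$ be plain. Given an $\mathsf F(L^\Box)$ derivation of size $N$ of $\varphi$ from $\Theta\cup\{\neg\Box\alpha\mid\alpha\in\Lambda\}$, one can compute in polynomial time an $\mathsf F(L)$ derivation from $\Theta$, of size $O(N^3)$, of a member of $\Lambda\cup\{\varphi\}$.*

*Proof.* By Lem. 4 there are at most $2N^2+1$ passes through $D$. By Lem. 3 each pass takes polynomial time and adds $O(N)$ symbols. The algorithm returns a derivation of some $\alpha\in\Lambda$ or of $\varphi^{\mathcal K}=\varphi$. ∎

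Taking $\Lambda=\emptyset$ shows that the universal standpoint shortens Frege proofs of plain formulae at most polynomially.

The theorem also gives the feasible disjunction property. A proof of $\Box\alpha_1\lor\dots\lor\Box\alpha_k$ with plain $\alpha_i$ yields a derivation of $\bot$ from the premises $\neg\Box\alpha_i$. We therefore obtain an $\mathsf F(L)$ proof of some $\alpha_i$, or of $\bot$ and hence of $\alpha_1$.

For standpoint logic, this means that a conflict can be traced to its source even when its proof uses arbitrary modal lemmas.

**Corollary 1 (Tracing Standpoints).** *Let $\mathcal T$ be a finite set of statements $\Box_t\kappa$ and $\Diamond_s\lambda$, with $\kappa,\lambda$ propositional. From an $\mathsf{NS}^{cut}$ proof of $\Gamma\vdash\{\overline\theta\mid\theta\in\mathcal T\}$, one can compute in polynomial time*

1. *a statement $\Diamond_s\lambda$ that belongs to $\mathcal T$ or has $\lambda=\top$, and*
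2. *a classical Frege derivation of $\neg\lambda$ from $\{\kappa\mid\Box_t\kappa\in\mathcal T,\ s\preceq^*_\Gamma t\}$.*

*Proof.* By Lem. 2 and necessitation, we derive $\bot$ from $\mathrm{Ax}(\Gamma)$, the formulae $t\to\kappa$, and the formulae $\neg\Box(s\to\neg\lambda)$. Thm. 1 returns a classical derivation of $s\to\neg\lambda$, of $s\to\bot$, or of $\bot$. In the last two cases put $\lambda:=\top$, and in the last also put $s:=*$.

Now substitute $\top$ for each standpoint $t$ with $s\preceq^*_\Gamma t$, and $\bot$ for the others. The sharpening premises become true. Each premise $t\to\kappa$ becomes trivial or equivalent to an allowed $\kappa$. ∎

## 5 Lower Bounds via Feasible Interpolation

Let $A(\mathbf p,\mathbf q)$ and $B(\mathbf p,\mathbf r)$ be propositional formulae in negation normal form, where $\mathbf p,\mathbf q,\mathbf r$ are disjoint tuples of variables. A *separator* for $A,B$ is a Boolean circuit that outputs $1$ on $\mathbf x$ if $A(\mathbf x,\mathbf q)$ is satisfiable, and $0$ if $B(\mathbf x,\mathbf r)$ is satisfiable.

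Fix a standpoint $s\neq*$. Following the pattern of Buss and Pudlák (2001), we define
$$\mathrm{Dis}(A,B):=\bigvee_i\mathcal I_sp_i\ \lor\ \Box_s\overline A\ \lor\ \Box_s\overline B .$$
If $A\land B$ is unsatisfiable, this formula is valid, and its encoding is even a theorem of K. Indeed, a precisification satisfying $A$ and one satisfying $B$ must then disagree on some $p_i$.

**Theorem 2 (Feasible Interpolation).** *If $\mathrm{Dis}(A,B)$ has a proof of size $N$ in $\mathsf F(\mathrm{S5})$ or in $\mathsf{NS}^{cut}$, then $A,B$ have a separator of size $N^{O(1)}$.*

*Proof.* By Lem. 2, in either case we have an $\mathsf F(\mathrm{S5})$ derivation $D$ of $\mathrm{Dis}(A,B)$ from $\mathrm{Ax}(\Gamma)$, for some $\Gamma$, of size $N^{O(1)}$.

Given $\mathbf x$, let $\Theta$ contain the literals expressing $\mathbf p=\mathbf x$, all standpoint variables in $D$, and all sharpening premises of $D$. Let $\Lambda$ contain $s\to\overline A$, $s\to\overline B$, and $t\to\bot$ for each standpoint $t$ used in $D$. The literals refute each $\mathcal I_sp_i$ by necessitation. So $D$ extends to a derivation of $\bot$ to which Thm. 1 applies.

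The set $\Theta$ is satisfied by $\mathbf p=\mathbf x$, with all standpoint variables true and with arbitrary $\mathbf q,\mathbf r$. By soundness, the extracted derivation cannot end in $\bot$ or $t\to\bot$. If it ends in $s\to\overline B$, then $B(\mathbf x,\mathbf r)$ is unsatisfiable, and we output $1$. Otherwise it ends in $s\to\overline A$, so $A(\mathbf x,\mathbf q)$ is unsatisfiable, and we output $0$.

This procedure takes time polynomial in $|D|$. Fixing $D$ turns it into the required circuit. ∎

**Remark 2.** Stronger classical reasoning does not affect Thm. 2. If every instance of a tautology is admitted as an axiom, reducts of axioms are still axioms, and the algorithm never has to verify them. Extension axioms without $\Box$ can be placed in $\Theta$, since every assignment extends to one satisfying them.

The theorem transfers to many other logics. Recall that a *cluster* in a transitive frame is a maximal set of mutually accessible points.

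**Theorem 3.** *Let $M$ be a finitely axiomatized normal logic in the modality $\Box$ that is valid on transitive frames with arbitrarily large clusters. Then Thm. 2 also holds for $\mathsf F(M)$.*

*Proof.* Let $k\ge1$ bound the number of variables in the axiom schemes of $M$. Take a transitive frame for $M$ with a cluster $C$ of size at least $2^k$. Let $U$ be the set of points outside $C$ that are accessible from $C$. All successors of points in $U$ lie in $U$. Make every variable false on $U$.

Define a translation $\tau$ that commutes with the Boolean connectives. Put $(\Box\psi)^\tau:=\Box\psi^\tau$ if $\psi$ is true throughout $U$, and $(\Box\psi)^\tau:=\bot$ otherwise. This translation preserves modus ponens. It preserves necessitation because theorems of $M$ are true throughout $U$.

An axiom instance $\xi(\psi_1,\dots,\psi_k)$ is translated to $\xi'(\psi_1^\tau,\dots,\psi_k^\tau)$, where $\xi'$ arises from $\xi$ by replacing some boxed subformulae with $\bot$. Extend any valuation of the variables of $\xi$ on $C$ by giving the $j$-th variable the truth values of $\psi_j$ on $U$. At each point of $C$, the value of $\xi$ is then the value of $\xi'$ in the S5 model $C$. Thus $\xi'$ is valid on $C$, and since $|C|\ge2^k$, it is a theorem of S5.

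There are finitely many such $\xi'$, so translated proofs become $\mathsf F(\mathrm{S5})$ proofs with linear overhead. Finally, $\tau$ fixes $\mathrm{Dis}(A,B)$, because $s$ is false on $U$. ∎

This covers K45, KD45 and S4.3. It also covers every non-tabular, finitely axiomatized transitive logic of bounded width and depth. Such a logic has the finite model property (Chagrov and Zakharyaschev 1997), and would be tabular if its clusters were bounded.

**Corollary 2.** *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then none of $\mathsf F(\mathrm{S5})$, $\mathsf{NS}^{cut}$, and the systems of Thm. 3 is polynomially bounded.*

*Proof.* Suppose that one of them is. It is sound and has short proofs of all classical tautologies in negation normal form, so $\mathrm{NP}=\mathrm{coNP}$.

Let $X\in\mathrm{NP}$. By the Cook–Levin theorem there are polynomial-size formulae $A_n,B_n$ such that, for $|\mathbf x|=n$, the formula $A_n(\mathbf x,\mathbf q)$ is satisfiable iff $\mathbf x\in X$, and $B_n(\mathbf x,\mathbf r)$ is satisfiable iff $\mathbf x\notin X$. The valid formulae $\mathrm{Dis}(A_n,B_n)$ have short proofs. The resulting separators are polynomial-size circuits for $X$. ∎

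In the same way, pairs whose separators need size $2^{n^\varepsilon}$ give proof-size bounds of $2^{\Omega(n^\varepsilon)}$. We next show why we do not obtain an unconditional bound for S5.

**Theorem 4.** *If classical Frege is polynomially bounded and $\mathrm{NP}\subseteq\mathrm{NC}^1/\mathrm{poly}$, then $\mathsf F(\mathrm{S5})$ is polynomially bounded.*

*Proof.* Let $\varphi(\mathbf p)$ be valid, with boxed subformulae $\Box\psi_1,\dots,\Box\psi_k$. For a subformula $\chi$, obtain $\chi^\circ$ by replacing each maximal $\Box\psi_i$ with a new variable $g_i$. Put
$$R(\mathbf p,\mathbf g):=\bigwedge_i(g_i\to\psi_i^\circ).$$
By assumption, there are polynomial-size formulae $J_i(\mathbf g)$ equivalent to $\exists\mathbf p\,(R\land\neg\psi_i^\circ)$. We claim that the following are tautologies:
$$R\land\neg J_i\to\psi_i^\circ,\qquad\qquad R\land\bigwedge_i(\neg g_i\to J_i)\to\varphi^\circ .$$

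The first is immediate. For the second, fix an assignment satisfying its antecedent. Keep $\mathbf g$ fixed, and form the S5 model of all assignments to $\mathbf p$ that satisfy $R$. By induction on subformulae, $\chi$ agrees with $\chi^\circ$ throughout this model: $R$ handles the case $g_i=1$, and $J_i$ supplies a counterexample to $\psi_i$ when $g_i=0$. As $\varphi$ is valid, $\varphi^\circ$ holds.

Take short classical proofs of these tautologies, and substitute $\Box\psi_i$ for $g_i$. Then $R$ becomes a conjunction of instances of (T). Writing $J_i'$ for the image of $J_i$, the first tautology gives $\neg J_i'\to\psi_i$, and hence $\Box\neg J_i'\to\Box\psi_i$. By Lem. 1 we obtain $\neg\Box\psi_i\to J_i'$. The second tautology now yields $\varphi$. ∎

We turn to extended Frege. Definitions allow a proof to single out one precisification bit by bit, as in the usual reduction of search to decision.

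**Lemma 5 (Naming a Precisification).** *For any formula $\alpha$ and variables $z_1,\dots,z_k$, there are extension axioms of the form $e_j\leftrightarrow\Box\psi_j$ from which*
$$\Diamond\alpha\to\Diamond\Big(\alpha\land\bigwedge_j(z_j\leftrightarrow e_j)\Big)$$
*has a short derivation that uses neither* (T) *nor* (I).

*Proof.* Put $\alpha_0:=\alpha$. Introduce $e_j\leftrightarrow\Box(\alpha_{j-1}\to z_j)$, and put $\alpha_j:=\alpha_{j-1}\land(z_j\leftrightarrow e_j)$. These formulae have size $|\alpha|+O(k)$.

We derive $\Diamond\alpha_{j-1}\to\Diamond\alpha_j$ by cases, using Lem. 1. If $e_j$ holds, then $\Box e_j$ and $\Box(\alpha_{j-1}\to z_j)$ give $\Box(\alpha_{j-1}\to\alpha_j)$. If it fails, then $\Box\neg e_j$ and $\Diamond(\alpha_{j-1}\land\neg z_j)$ give $\Diamond\alpha_j$. Chaining the $k$ implications proves the claim. ∎

Let (H) be the statement that classical extended Frege lacks feasible interpolation. That is, there are pairs $A_n,B_n$ such that $\neg(A_n\land B_n)$ has classical extended Frege proofs of size $n^{O(1)}$, while $A_n,B_n$ have no polynomial-size separators. Bonet, Pitassi, and Raz (2000) proved that (H) holds unless Blum integers can be factored by polynomial-size circuits.

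**Theorem 5.** *Assume* (H). *The formulae $\mathrm{Dis}(A_n,B_n)$ have polynomial-size proofs in $\mathsf{EF}(\mathrm{K45})$, and hence in $\mathsf{EF}(\mathrm{KD45})$ and $\mathsf{EF}(\mathrm{S5})$. They have no polynomial-size proofs in $\mathsf F(\mathrm{K45})$, $\mathsf F(\mathrm{KD45})$, $\mathsf F(\mathrm{S5})$ or $\mathsf{NS}^{cut}$.*

*Proof.* The lower bounds follow from Thms. 2 and 3. For the upper bound, drop the index $n$. Apply Lem. 5 to $s\land A$ and the variables $\mathbf p,\mathbf q$, obtaining extension variables $\mathbf d,\mathbf e$.

We reason propositionally under the assumptions $\neg\Box_s\overline A$ and $\neg\mathcal I_sp_i$ for all $i$, and derive $\Box_s\overline B$. The first assumption gives $\Diamond(s\land A)$, and therefore
$$\Diamond\big(s\land A\land(\mathbf p\leftrightarrow\mathbf d)\land(\mathbf q\leftrightarrow\mathbf e)\big).$$

This has two consequences. First, it implies $\Diamond A(\mathbf d,\mathbf e)$, and so $\Box A(\mathbf d,\mathbf e)$ by Lem. 1. Second, it implies $\Diamond(s\land(p_i\leftrightarrow d_i))$ for each $i$. We have $\Box_sp_i\lor\Box_s\neg p_i$ by assumption, and $\Box d_i\lor\Box\neg d_i$ by Lem. 1. Checking the four cases gives $\Box_s(p_i\leftrightarrow d_i)$.

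Together these yield $\Box_sA(\mathbf p,\mathbf e)$. The classical proof, with $\mathbf q$ renamed to $\mathbf e$, establishes $A(\mathbf p,\mathbf e)\to\overline B$. Moving this under $\Box_s$ gives $\Box_s\overline B$. ∎

Over a modal base logic, no hypothesis is needed. Let $\mathbf p$ encode a graph on $n$ vertices, and put $k:=\lfloor\sqrt n\rfloor$. Let $\mathrm{Cl}_n(\mathbf p,\mathbf q)$ be the usual CNF stating that $\mathbf q$ describes a $(k+1)$-clique; it contains $\mathbf p$ only positively. Let $\mathrm{Col}_n(\mathbf p,\mathbf r)$ state that $\mathbf r$ describes a proper $k$-coloring. We use two published facts.

- The formulae $\mathrm{Cl}_n\to\neg\mathrm{Col}_n$ have short classical extended Frege proofs, by reduction to the pigeonhole principle (Cook and Reckhow 1979).
- Monotone separators for this pair have size $2^{\Omega(n^{1/4})}$ (Alon and Boppana 1987).

Following Hrubeš (2007), we set
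$$\Xi_n:=\mathrm{Cl}_n([a]\mathbf p,\mathbf q)\to[a]\neg\mathrm{Col}_n(\mathbf p,\mathbf r).$$

**Theorem 6.** *Let $L$ be a base logic with at least one modality $[a]$, whose axioms become theorems of S4 when all base modalities are identified. Then $\Xi_n$ has $\mathsf{EF}(L^\Box)$ proofs of size $n^{O(1)}$, whereas its $\mathsf F(L^\Box)$ proofs have size $2^{\Omega(n^{1/4})}$.*

*Proof.* *Upper bound.* Apply Lem. 5 to $\alpha:=\neg\Xi_n$ and $\mathbf q$, obtaining $\mathbf e$. For each subformula $G$ of $\mathrm{Cl}_n$, we derive
$$G([a]\mathbf p,\mathbf e)\to[a]G(\mathbf p,\mathbf e).$$
This is trivial for $p_i$. It follows from Lem. 1 and (I) for literals over $\mathbf e$, and it is preserved by $\land$ and $\lor$.

Combined with the classical proof, this gives $\mathrm{Cl}_n([a]\mathbf p,\mathbf e)\to[a]\neg\mathrm{Col}_n$, which refutes $\alpha\land(\mathbf q\leftrightarrow\mathbf e)$. Necessitation and Lem. 5 yield $\Box\neg\alpha$, and (T) yields $\Xi_n$.

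*Lower bound.* By Thm. 1, a proof of size $N$ gives an $\mathsf F(L)$ proof of size $O(N^3)$. Identifying the modalities gives an $\mathsf F(\mathrm{S4})$ proof $E$ of size $O(N^3)$. The rest is Hrubeš's argument, which we include for completeness.

For a graph $\mathbf x$, let $C(\mathbf x)$ be the least set that contains all lines of $E$ and all $p_i$ with $x_i=1$, and is closed under two rules:

- from $\chi\to\psi$ and $\chi$ infer $\psi$, if the corresponding distribution axiom occurs in $E$;
- from $\psi$ infer $[a]\psi$, if the axiom $[a]\psi\to[a][a]\psi$ occurs in $E$.

The closure is reached in at most $|E|$ rounds. Hence a monotone circuit of size $|E|^{O(1)}$ decides whether $\neg\mathrm{Col}_n\in C(\mathbf x)$. We show that it is a separator.

Suppose that $\mathbf x$ has a $(k+1)$-clique. Set $\mathbf p:=\mathbf x$, let $\mathbf q$ describe the clique, and assign the other variables arbitrarily. Declare $[a]\psi$ true iff $\psi$ is true and belongs to $C(\mathbf x)$. All S4 axioms in $E$ are then true, and both rules preserve truth along $E$. Thus $\Xi_n$ is true. So is its antecedent, and therefore $\neg\mathrm{Col}_n\in C(\mathbf x)$.

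Suppose instead that $\mathbf x$ has a $k$-coloring. Take a single reflexive point with $\mathbf p=\mathbf x$ at which $\mathbf r$ describes the coloring. All of $C(\mathbf x)$ is true there, so $\neg\mathrm{Col}_n\notin C(\mathbf x)$.

The Alon–Boppana bound now gives $N^{O(1)}\ge2^{\Omega(n^{1/4})}$. ∎

The theorem applies in particular to S4 with the universal modality, and to multi-modal K with the universal modality, that is, to $\mathcal{ALC}$ with the universal role.

## 6 Conclusion and Future Work

We have shown that the universal standpoint can be removed from Frege derivations in polynomial time. A proof that a set of standpoint statements with propositional scopes is inconsistent therefore always yields a classical explanation of the conflict, even if it uses arbitrary cuts. The same fact limits how short such proofs can be. Frege proofs in S5 and nested sequent proofs with cut are not polynomially bounded unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under (H), definitions of modal formulae shorten them superpolynomially.

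Two questions remain. (i) Cor. 2 and Thm. 4 leave a gap between circuits and formulae, and closing it would characterize exactly when $\mathsf F(\mathrm{S5})$ is polynomially bounded. (ii) Lem. 4 relies on each box having only two possible values. In first-order standpoint logics, a box applied to an open formula denotes a set of individuals, and we do not know whether efficient extraction survives.
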